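# When Must the Gates Be Learnt? A Square-Root Depth Threshold for Bounded Deep Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lakshminarayanan and Singh argued from experiments that ReLU networks outperform kernels because they learn their gates. Kernel lower bounds do not establish this: a deep network with frozen gates is still non-linear in its weights, and has exponentially many path features. We prove that gate learning is necessary for networks with bounded output and single-index targets on the sphere in $\mathbb R^D$.

Suppose the output is polynomially bounded and the number of paths $P$ satisfies $\log P\le D^{1/2-\delta}$. To fit a fixed non-affine Lipschitz link to a small enough constant error, the network must store $\Omega(D)$ nats about the random hidden direction in its gates, however it is trained. Both exponents are optimal. $O(D)$ nats suffice, and at depth $O(\sqrt D)$ one frozen set of gates of polynomial width approximates the target in every direction.

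For global minimisers of the weight-decay objective in over-parameterised networks of fixed depth and polynomial width, no bound on the output has to be assumed. With between $D^{1+\delta}$ and $D^{k-\delta}$ examples, random frozen gates miss every component of degree $k$ or more. Learnt gates, and gates copied from a trained network, reach any constant accuracy.

## 1 Introduction

Explaining why trained networks can generalise better than fixed kernels is a central problem in the theory of deep learning. Lakshminarayanan and Singh [2020] approached it by splitting a ReLU network in two. The gates decide which paths are active, and so define the *neural path features* (NPFs). The weights give each path a value. In their experiments, freezing random gates loses accuracy, while freezing the gates of a trained network and relearning the values recovers much of it. They concluded that feature learning takes place in the gates. Fiat et al. [2019] had earlier studied frozen gates with one hidden layer, and Göring et al. [2026] report further evidence that activation signs carry the learnt information.

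In this paper, we test that conclusion on single-index targets $g(\sqrt D\langle u,x\rangle)$, where $x$ is uniform on the unit sphere of $\mathbb R^D$ and the feature to be learnt is the direction $u$. A kernel method needs about $D^k$ examples to learn the degree-$k$ component of such a target [Ghorbani et al., 2021]. We call this the *kernel barrier*. Norm-regularised ReLU networks are not subject to it [Bach, 2017]. Two questions stand between these facts and the claim that the gates are responsible.

**Research Gap I (Gates vs Values):** Frozen gates give a kernel method in the large-width limit. At finite width, or under weight decay, the network is a product of trainable matrices, and such products can behave very differently from kernels [Woodworth et al., 2020]. Can learning the values alone break the barrier?

**Research Gap II (Depth):** The number of NPFs is exponential in the depth, while lower bounds for a fixed link $g$ stop at polynomially many features. How much depth does it take to replace gate learning?

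**Contributions:** Our main result, Theorem 4.1, holds for arbitrary gates with $P$ paths. For fixed $k$, it bounds the best degree-$k$ correlation of a network with $L^2$ norm at most 1 and output at most $R$ by $R\cdot O(\log P/\sqrt D)^k$, on average over $u$. Counting dimensions gives a bound that grows like $\sqrt P$. The passage from $P$ to $\log P$ has the following consequences.

- If $R(\log P/\sqrt D)^k\to0$, a learner with output bounded by $R$ can break the degree-$k$ barrier only by storing $\Omega(D)$ nats about $u$ in its gates (Corollary 4.2).
- With frozen gates and $\log P=D^{o(1)}$, gradient descent (GD) needs $D^{k-o(1)}$ steps to break the barrier, provided its initial output and objective are bounded and its steps are stable at every input (Corollary 4.3).
- For networks of polynomial width and polynomially bounded output, the depth at which frozen gates become able to approximate the target is $D^{1/2+o(1)}$ (Corollary 4.1 and Theorem 4.2).
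- For global minimisers of the weight-decay objective in over-parameterised networks of fixed depth, random gates obey the barrier, while learnt and copied gates break it (Theorem 5.1).

## 2 Path-View: Gates, Values and Hidden Directions

**Notation:** Let $D\ge3$, and let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^D$. Norms and inner products of functions refer to $\sigma$. Networks have $d\ge2$ layers and $w$ hidden units per layer, and receive $\bar x=(x,1)$. Asymptotic statements are for $D\to\infty$, with $\delta\in(0,1/2)$ fixed. The constants $c,C>0$ may depend on every quantity that is held fixed.

### 2.1 Gates and Paths

A set of *gates* $G$ is any measurable assignment of diagonal $0/1$ matrices $G_x(1),\dots,G_x(d-1)$ to the inputs $x$. The *value network* with weights $\Theta$ computes

$$\hat y_{G,\Theta}(x)=\Theta(d)G_x(d-1)\Theta(d-1)\cdots G_x(1)\Theta(1)\bar x=\sum_{p=1}^P\phi_{x,G}(p)\,v_\Theta(p).$$

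Here $P=(D+1)w^{d-1}$ is the number of paths. The NPF $\phi_{x,G}(p)$ is the input coordinate at which $p$ starts, multiplied by the gates along $p$. The value $v_\Theta(p)$ is the product of the weights along $p$.

Every value network therefore lies in the span $V_G$ of the NPFs, and $\dim V_G\le P$. Also,

$$\|\hat y_{G,\Theta}\|_\infty\le\sqrt2\prod_{l=1}^d\|\Theta(l)\|_{\rm op}.\tag{1}$$

A standard ReLU network is a value network for its own gates. In the *fixed NPF regime*, $G$ is frozen and only $\Theta$ is trained.

### 2.2 Targets and Harmonics

We use standard facts about spherical harmonics [Atkinson and Han, 2012]. The space $\mathcal H_j$ of degree-$j$ harmonics has dimension

$$N_j\ge\binom{D+j-2}{j}\ge\frac{(D/2)^j}{j!}.$$

Let $q_j$ be the Gegenbauer polynomial normalised by $q_j(1)=1$, so that $|q_j|\le1$ on $[-1,1]$. Put $Q_{j,u}(x)=\sqrt{N_j}\,q_j(\langle u,x\rangle)$. If $f^{(j)}$ is the projection of $f$ onto $\mathcal H_j$, then

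$$f^{(j)}(u)=\sqrt{N_j}\,\langle f,Q_{j,u}\rangle,\qquad \langle Q_{j,u},Q_{j,u'}\rangle=q_j(\langle u,u'\rangle).\tag{2}$$

For $|z|<1$, the Poisson kernel is

$$\Pi_z(t)=\frac{1-z^2}{(1-2zt+z^2)^{D/2}}=\sum_{j\ge0}z^jN_jq_j(t).\tag{3}$$

The function $\Pi_z(\langle u,\cdot\rangle)$ is a probability density with respect to $\sigma$. It tilts the inputs along $u$.

Fix a Lipschitz link $g:\mathbb R\to\mathbb R$ with orthonormal Hermite coefficients $\hat g_j$, and define

$$y_u(x)=g(\sqrt D\langle u,x\rangle),\qquad \mathrm{err}_u(f)=\|f-y_u\|_2^2,\qquad E_k=\sum_{j\ge k}\hat g_j^2.$$

The variable $\sqrt D\langle u,x\rangle$ is uniformly sub-Gaussian and converges in law to $N(0,1)$. Hence $\|y_u\|_2^2\to E_0$, and $\langle y_u,Q_{j,u}\rangle\to\hat g_j$ for each $j$. A non-affine Lipschitz link, such as the ReLU, is not a polynomial, so it has $E_k>0$ for every $k$.

**Definition 2.1 (Reach of the Gates).** For gates $G$, a degree $k\ge1$ and a bound $R\ge1$, let

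$$h_k(u)=\max\big\{|\langle f,Q_{k,u}\rangle|:\ f\in V_G,\ \|f\|_2\le1,\ \|f\|_\infty\le R\big\}.$$

The maximum is taken after $u$ is revealed. A bound on $h_k$ therefore applies to every way of training the values.

## 3 Kernel Regime: Relation to Earlier Lower Bounds

Lower bounds for fixed features count dimensions [Yehudai and Shamir, 2019; Kamath et al., 2020; Ghorbani et al., 2021]. In our notation, counting gives

$$\mathbb E_u\,h_k(u)^2\le P/N_k.\tag{4}$$

For a kernel method, the representer theorem replaces $P$ by the sample size $n$. The error is then at least $E_k-o(1)$ when $n\le D^{k-\delta}$. Exponential lower bounds are known for neurons whose weights and bias grow with $D$, but they demand vanishing relative error.

Neither form of the argument covers a deep value network. There is no representer theorem outside the kernel regime, and for $w\ge D$ the bound (4) is void as soon as $d\ge k$. Separations between trained networks and fixed features, such as those of Wei et al. [2019] and Barzilai [2026], compare with kernel methods or with feature spaces of limited dimension. They do not isolate the gates from the values.

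Our proof adapts an idea from quantum communication complexity. Razborov [2003] showed that symmetrising a matrix of small trace norm gives approximately a low-degree polynomial, and Klivans and Sherstov [2010] used his method to bound approximate rank in learning theory. Those results concern approximation at every input. We use the method to control individual harmonics of fixed degree, and hence the mean squared error. The final concentration step is in the spirit of Brody et al. [2010].

## 4 Fixed NPF Regime

**Theorem 4.1 (Main Result).** *Let $G$ be any gates with $P$ paths, let $k\ge1$ and $R\ge1$, and put*

$$m=k+\lceil\log_2P\rceil,\qquad \gamma=2R\left(\frac{8m^2}{D}\right)^{k/2}.$$

*(i) $\mathbb E_{u\sim\sigma}\,h_k(u)\le\gamma$.*

*(ii) For every $\varepsilon>0$,*

$$\sigma\{u:h_k(u)\ge\gamma+\varepsilon\}\le\exp\left(-\frac{(D-2)\varepsilon^2}{2k^2}\right).$$

*(iii) Let $0<\varepsilon\le1$ and $\eta=(\varepsilon/2R)^{2/k}$. There is a list of at most $\exp(18m^2/\eta)$ unit vectors such that every $u$ with $h_k(u)\ge\varepsilon$ has inner product at least $\eta/(54m)$ with one of them.*

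**Remark on Theorem 4.1:** Part (iii) says that the gates point towards the directions they can serve. Suppose that $k,R,\varepsilon$ are constant, the width is polynomial and the depth is polylogarithmic. Then the list has quasi-polynomial size and the inner product is $1/\mathrm{polylog}\,D$, against about $D^{-1/2}$ for a random guess. The proof uses only $\dim V_G\le P$, so it also covers soft gates, skip connections and weight sharing.

**Corollary 4.1 (Kernel Barrier).** *Fix $g$, $k\ge1$ and $\varepsilon>0$. Suppose that $R\ge1$ and*

$$R\left(\frac{\log P}{\sqrt D}\right)^k\to0.\tag{5}$$

*For large $D$, every set of gates $G$ has a set of directions $A_G$ with $\sigma(A_G)\le e^{-cD}$ such that*

$$\mathrm{err}_u(f)\ge E_k-\varepsilon\quad\text{for all }u\notin A_G\text{ and all }f\in V_G\text{ with }\|f\|_\infty\le R.$$

**Corollary 4.2 (Information in the Gates).** *In the same setting, let $U\sim\sigma$. Consider any procedure that returns gates $G$ and weights $\Theta$, for instance by training a standard ReLU network. Suppose that, with probability at least $1/2$,*

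$$\|\hat y_{G,\Theta}\|_\infty\le R\quad\text{and}\quad\mathrm{err}_U(\hat y_{G,\Theta})<E_k-\varepsilon.$$

*Then the mutual information satisfies $I(U;G)\ge cD/2-\log2$.*

**Remark on the Corollaries:** If $R\le D^a$ and $\log P\le D^{1/2-\delta}$, then (5) holds for every $k>a/\delta$. By (1), a polynomial bound on the product of spectral norms gives such an $R$.

For a non-affine link, error below the constant $E_k/2$ then requires $\Omega(D)$ nats in the gates. This order is optimal. Round $U$ to a point of a net of small constant mesh, which has $e^{O(D)}$ points, and use a ReLU network that computes a bounded piecewise linear approximation of $g$ along that point.

### 4.1 Polynomial Structure of the NPF Span

We follow the average output of the network as the inputs are tilted along $u$. Counting dimensions shows that this average is close to a polynomial of degree $m$ in the tilt. A bounded polynomial of low degree has small coefficients, and these coefficients are the correlations that we want, multiplied by $\sqrt{N_j}$.

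We need two classical inequalities [Natanson, 1964]. If $p(z)=\sum_ja_jz^j$ has degree at most $m$ and $|p|\le1$ on $[-1,1]$, then $|a_j|\le m^j/j!$ (V. Markov), and $|p'|\le m^2$ on $[-1,1]$ (A. Markov).

**Lemma 4.1.** *Let $\nu$ be a probability measure on the sphere and let $0<r\le1$. Suppose that*

$$\int Y^2\,d\nu\le2^mr^{-2j}\|Y\|_2^2\quad\text{for all }j\ge0\text{ and }Y\in\mathcal H_j.\tag{6}$$

*Let $u\mapsto f_u\in V_G$ be measurable with $\|f_u\|_2\le1$, and put*

$$F(z)=\iint f_u(x)\,\Pi_z(\langle u,x\rangle)\,d\sigma(x)\,d\nu(u).$$

*There is a polynomial $p$ of degree at most $m$ such that $|F-p|\le1$ on $[-r/2,r/2]$ and*

$$\left|\int\langle f_u,Q_{k,u}\rangle\,d\nu(u)\right|\le\left(\frac{8m^2}{r^2D}\right)^{k/2}\max_{|z|\le r/2}|p(z)|.$$

*Proof.* By (2) and (3), $F(z)=\sum_jc_jz^j$, where

$$c_j=\int f_u^{(j)}(u)\,d\nu(u)=\sqrt{N_j}\int\langle f_u,Q_{j,u}\rangle\,d\nu(u).$$

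Let $(\varphi_i)$ be an orthonormal basis of $V_G$. Expanding $f_u$ in this basis and applying Cauchy–Schwarz gives

$$f_u^{(j)}(u)^2\le\sum_i\varphi_i^{(j)}(u)^2.$$

Each $\varphi_i^{(j)}$ has norm at most 1. By (6) and $P\le2^m$,

$$|c_j|\le\sqrt{2^mP}\,r^{-j}\le2^mr^{-j}.$$

Take $p(z)=\sum_{j\le m}c_jz^j$. For $|z|\le r/2$, the remainder is at most $2^m\sum_{j>m}2^{-j}=1$. V. Markov's inequality, rescaled to this interval, gives

$$|c_k|\le\frac{(2m/r)^k}{k!}\max_{|z|\le r/2}|p(z)|.$$

Divide by $\sqrt{N_k}\ge(D/2)^{k/2}/\sqrt{k!}$. ∎

*Proof of Theorem 4.1.* The admissible functions in Definition 2.1 form a compact symmetric set. We can therefore choose $f_u$ in this set measurably, with $\langle f_u,Q_{k,u}\rangle=h_k(u)$.

Since $\Pi_z$ is a probability density, $|F|\le R$. Thus $|p|\le R+1\le2R$ on $[-r/2,r/2]$. Whenever (6) holds, we obtain

$$\int h_k\,d\nu\le2R\left(\frac{8m^2}{r^2D}\right)^{k/2}.\tag{7}$$

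(i) Take $\nu=\sigma$ and $r=1$.

(ii) By (2) and A. Markov's inequality,

$$|h_k(u)-h_k(u')|^2\le\|Q_{k,u}-Q_{k,u'}\|_2^2=2-2q_k(\langle u,u'\rangle)\le k^2|u-u'|^2.$$

A $k$-Lipschitz function on the sphere exceeds its mean by $\varepsilon$ with probability at most $\exp(-(D-2)\varepsilon^2/2k^2)$ [Ledoux, 2001]. Combine this with (i).

(iii) Put $s=9m^2/(\eta D)$ and $\rho=\eta/(54m)$.

If $s>1/4$, use the $2D$ signed coordinate vectors as the list. Then $2D<72m^2/\eta\le\exp(18m^2/\eta)$, and every unit vector has inner product at least $D^{-1/2}\ge\rho$ with one of them.

Otherwise put $r=\sqrt s$. Suppose that $u_1,\dots,u_N$ satisfy $h_k(u_i)\ge\varepsilon$, have pairwise inner products at most $\rho$, and number $N\ge\exp(18m^2/\eta)$. The functions $e_i=\Pi_r(\langle u_i,\cdot\rangle)$ satisfy

$$\langle e_i,Y\rangle=r^jY(u_i)\quad(Y\in\mathcal H_j),\qquad\langle e_i,e_{i'}\rangle=\Pi_s(\langle u_i,u_{i'}\rangle).$$

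The norm of their Gram matrix is at most its largest row sum, which is at most $\Pi_s(1)+N\Pi_s(\rho)$. For $0\le t\le1$ we have $\Pi_s(t)\le(1-2st)^{-D/2}\le e^{2stD}$. Therefore

$$\frac{r^{2j}}N\sum_iY(u_i)^2\le(1+e^{m/3})\|Y\|_2^2\le2^m\|Y\|_2^2,$$

where we used $m\ge2$. So the uniform measure on the $u_i$ satisfies (6), and (7) gives $\varepsilon\le2R(8\eta/9)^{k/2}<\varepsilon$, a contradiction.

A maximal subset of $\{h_k\ge\varepsilon\}$ with pairwise inner products at most $\rho$ is thus the required list. ∎

*Proof of Corollary 4.1.* Choose $K$ with $\sum_{j=k}^K\hat g_j^2\ge E_k-\varepsilon/2$, and put $B=1+2\sqrt{E_0}$. If $\|f\|_2>B$, then $\mathrm{err}_u(f)\ge E_0\ge E_k$ for large $D$. Otherwise $f/B$ is admissible in Definition 2.1.

Condition (5) forces $\log P=o(\sqrt D)$, so $\gamma\to0$ at each degree $j\in[k,K]$. Fix $\varepsilon'>0$. By Theorem 4.1(ii), outside a set of directions of measure $e^{-cD}$ we have $|\langle f,Q_{j,u}\rangle|\le\varepsilon'$ for all these $j$ and $f$. Bessel's inequality gives

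$$\mathrm{err}_u(f)\ge\sum_{j=k}^K\big(\langle y_u,Q_{j,u}\rangle-\langle f,Q_{j,u}\rangle\big)^2.\tag{8}$$

This is at least $E_k-\varepsilon$ when $\varepsilon'$ is small and $D$ is large. ∎

*Proof of Corollary 4.2.* The event $U\in A_G$ has probability at least $1/2$ under the joint law of $(U,G)$. It has probability at most $e^{-cD}$ under the product of the marginals. Apply the data-processing inequality for relative entropy to the indicator of this event. ∎

### 4.2 Optimisation with Fixed NPFs: Number of Steps

Freeze $G$, and run $\Theta_{t+1}=\Theta_t-\alpha_t\nabla\mathcal L(\Theta_t)$ on any smooth objective $\mathcal L\ge0$, empirical or population. Write $K_\Theta(x,x)=\|\nabla_\Theta\hat y_{G,\Theta}(x)\|^2$ for the diagonal of the neural tangent kernel.

**Assumption 1 (Stable Steps).** *For every $t$:*

*(i) $\mathcal L(\Theta_{t+1})\le\mathcal L(\Theta_t)-\frac{\alpha_t}2\|\nabla\mathcal L(\Theta_t)\|^2$.*

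*(ii) $\alpha_tK_\Theta(x,x)\le1$ for every input $x$ and every $\Theta$ on the segment from $\Theta_t$ to $\Theta_{t+1}$.*

**Corollary 4.3.** *Fix $g$, $k\ge1$ and $\varepsilon>0$, and let $\log P=D^{o(1)}$. For large $D$ and all $u$ outside a set of measure $e^{-cD}$, every run that satisfies Assumption 1 and*

$$\|\hat y_{G,\Theta_0}\|_\infty^2+T\,\mathcal L(\Theta_0)\le D^{k-\delta}$$

*has $\mathrm{err}_u(\hat y_{G,\Theta_T})\ge E_k-\varepsilon$.*

**Remark on Assumption 1:** Small enough steps always satisfy it, and it allows the tangent kernel to change by any amount over the run. It does ask for stability at all inputs, which is stronger than stability on the training set.

*Proof.* By (ii), step $t$ changes the output at any input by at most $\sqrt{\alpha_t}\|\nabla\mathcal L(\Theta_t)\|$. By (i) and Cauchy–Schwarz, these changes sum to at most $\sqrt{2T\mathcal L(\Theta_0)}$. Apply Corollary 4.1 with $R=3D^{(k-\delta)/2}$. ∎

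### 4.3 Approximation with Fixed NPFs: Role of Depth

We now show that the dependence on depth is sharp. We also show that the bound on the output can be dropped if a fraction $1/D$ of the inputs is tilted along $u$. For this purpose, let $\mu_u$ be the distribution whose density with respect to $\sigma$ is

$$1-\frac1D+\frac1D\int_{-1/2}^{1/2}\Pi_z(\langle u,x\rangle)\,dz.$$

**Theorem 4.2 (Depth Threshold).** *Fix $g$, $k\ge1$ and $\varepsilon>0$, and let $D$ be large.*

*(i) For $k+2\le d\le c\sqrt D$, there are gates of depth $d$ and polynomial width such that, with $R=1$, $h_k(u)\ge c(d/\sqrt D)^k$ for every $u$. This correlation is attained by value networks.*

*(ii) There are gates of depth $O(\sqrt D)$ and width $O(D^2)$ such that, for every $u$, some weights give $\|\hat y_{G,\Theta}-y_u\|_\infty\le\varepsilon$.*

*(iii) For any gates with $\log P\le D^{1/2-\delta}$, and all but a vanishing fraction of directions $u$,*

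$$\inf_{f\in V_G}\|f-y_u\|_{L^2(\mu_u)}^2\ge E_{\lceil1/\delta\rceil}-\varepsilon.$$

**Remark on Theorem 4.2:** Part (i) matches Theorem 4.1(i) up to a factor $O(\log D)^k$. Up to logarithms, depth therefore replaces the dimension $D$ by $D/d^2$. For a non-affine link, parts (ii) and (iii) place the threshold under $\mu_u$ at depth $D^{1/2+o(1)}$ for polynomial width, with no restriction on the weights.

*Proof.* We use the layers as multipliers, much as in the polynomial networks of Livni et al. [2014].

Give each layer one unit that is always on, and units with gates $\mathbb 1\{\pm x_i>j/M\}$ for $1\le i\le D$ and $0\le j<M$. The width is $2DM+1$. A ReLU gating network realises these gates, because the always-on unit and the units with $j=0$ pass $\bar x$ to the next layer. Define

$$\tilde x_i=\frac1M\sum_{j=1}^{M-1}\big(\mathbb 1\{x_i>j/M\}-\mathbb 1\{-x_i>j/M\}\big).$$

This rounds $x_i$ towards zero. With $t=\langle u,x\rangle$ and $\tilde t=\langle u,\tilde x\rangle$, we have $|\tilde t|\le1$ and $|\tilde t-t|\le\sqrt D/M$.

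Suppose that the always-on unit of a layer has pre-activation 1, and that all the other units have the same pre-activation $b(x)$. For any constant $a$, both $1$ and $\tilde t\,b(x)+a$ are then linear functions of the layer's outputs. By Horner's rule, the value network can compute $p(\tilde t)$ for every polynomial $p$ of degree less than $d$.

(i) Take $M=D^{k+2}$. Let $p$ be the Chebyshev polynomial $T_N$, where $N\in\{d-2,d-1\}$ has the parity of $k$. The output is bounded by 1, and by A. Markov's inequality it differs from $T_N(t)$ by at most $D^{-k}$. Expand $T_N(t)$ in powers of $t$.

- The terms of degree below $k$ are orthogonal to $Q_{k,u}$.
- The coefficient of $t^k$ has magnitude at least $cN^k$. This follows from $T_N^{(j+2)}(0)=-(N^2-j^2)T_N^{(j)}(0)$, where superscripts denote derivatives, starting from $|T_N(0)|=1$ or $|T_N'(0)|=N$. Also, $\langle t^k,Q_{k,u}\rangle=(\sqrt{k!}+o(1))D^{-k/2}$.
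- By V. Markov's inequality, the higher terms sum to at most $(N|t|)^{k+1}e^{N|t|}$ in magnitude. Since $\sqrt D\,t$ is sub-Gaussian, their $L^2$ norm is at most $C(N/\sqrt D)^{k+1}$.

The degree-$k$ term dominates when $N/\sqrt D$ is below a small constant.

(ii) By Jackson's theorem [Natanson, 1964], an $L$-Lipschitz function on $[-1,1]$ is uniformly within $CL/d$ of a polynomial of degree less than $d$. Apply this to $t\mapsto g(\sqrt D\,t)$. The total error is $O(\sqrt D/d+D/M)$, so $d=C\sqrt D$ and $M=CD$ suffice.

(iii) Let $f_u$ be the $L^2(\mu_u)$-projection of $y_u$ onto $V_G$. Since $\|y_u\|_\infty=O(\sqrt D)$, the norm $\|y_u\|_{L^2(\mu_u)}$ is bounded. Hence there is a constant $B$ such that $f_u/B$ has norm at most 1 in both $L^2(\mu_u)$ and $L^2(\sigma)$.

Fix $j\ge1/\delta$. Apply Lemma 4.1 at degree $j$, with $\nu=\sigma$ and $r=1$, to $\pm f_u/B$, choosing the sign to make the correlation non-negative. Jensen's inequality and the definition of $\mu_u$ give $\int_{-1/2}^{1/2}F^2\le D$. So $p$ has $L^2$ norm at most $\sqrt D+1$ on this interval.

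Expand $p$ in the orthonormal Legendre polynomials of the interval, the $i$-th of which is bounded by $\sqrt{2i+1}$. This gives $\max|p|\le(m+1)(\sqrt D+1)$, and therefore

$$\mathbb E_u|\langle f_u,Q_{j,u}\rangle|\le Cm\sqrt D\,(m/\sqrt D)^j\le CD^{1-\delta-\delta j}\to0.$$

Conclude with Markov's inequality for probabilities, the bound (8), and $\mu_u\ge(1-1/D)\sigma$. ∎

## 5 Weight Decay: Random Gates vs Learnt Gates

Lakshminarayanan and Singh compare random frozen gates, the standard ReLU network, and gates copied from a trained network. We make the same comparison for global minimisers of

$$J_\lambda(\Theta)=\frac1n\sum_{s=1}^n\big(\hat y(x_s)-y_s\big)^2+\lambda\sum_{l=1}^d\|\Theta(l)\|_F^2.$$

Here $u,x_1,\dots,x_n$ are independent with law $\sigma$, and $y_s=y_u(x_s)$.

**Assumption 2 (Over-parameterisation).** *The link $g$ and the numbers $d\ge2$, $k\ge2$ and $a>0$ are fixed, and*

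$$D^{1+\delta}\le n\le D^{k-\delta},\qquad\frac nD\log^2D\le w\le D^a.$$

**Theorem 5.1.** *Under Assumption 2, for each fixed $\varepsilon>0$, the following hold with probability tending to one.*

*(i) Random gates. Freeze the gates of a ReLU network whose weights are independent of the data, and are i.i.d. centred Gaussians within each of its independent layers. For all $\lambda>0$, every minimiser of $J_\lambda$ has error at least $E_k-\varepsilon$. The same holds with spectral norms in the penalty.*

*(ii) Learnt gates. For the standard ReLU network and a suitable $\lambda$, every minimiser has error at most $\varepsilon$.*

*(iii) Copied gates. Freeze the gates of a minimiser from (ii), and then draw a fresh sample of size $n$. With the same $\lambda$, every minimising value network has error at most $\varepsilon$.*

**Remark on Theorem 5.1:** Part (i) is the new lower bound. The number of paths may exceed $D^k$ by any polynomial factor, so (4) does not imply it. Parts (ii) and (iii) use standard norm-based arguments, as in Bach [2017].

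*Proof of (i).* We show that memorising the sample costs too little norm for a minimiser to escape Corollary 4.1.

Let $\Sigma$ be the Gram matrix of the $x_s$. With probability tending to one, its off-diagonal entries are at most $(\log D)/\sqrt D$ in magnitude and $\|\Sigma\|_{\rm op}\le Cn/D$ [Vershynin, 2018]. By Chebyshev's inequality, we may also assume $\sum_sy_s^2\le Cn$.

Let $\Delta_i$ be the diagonal matrix that lists the $i$-th first-layer gate on the $n$ inputs. The normalised first-layer path kernel is

$$H=\frac1w\sum_{i=1}^w\Delta_i\Sigma\Delta_i.$$

Two inputs with inner product $t$ both switch on a given first-layer gate with probability

$$\kappa(t)=\frac14+\frac1{2\pi}\arcsin\frac{1+t}2=\sum_{j\ge0}\kappa_jt^j,\qquad\kappa_j>0.$$

Hadamard powers of $\Sigma$ are positive semidefinite, and the off-diagonal row sums of $\Sigma^{\odot(2k+1)}$ tend to zero in absolute value. Taking the expectation over the gates,

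$$\mathbb EH\succeq\kappa_{2k}\Sigma^{\odot(2k+1)}\succeq\tfrac12\kappa_{2k}I.$$

The summands of $H$ are independent and positive semidefinite, with norm at most $L=C/\log^2D$. By the matrix Chernoff bound [Tropp, 2012], $\lambda_{\min}(H)\ge\lambda_{\min}(\mathbb EH)/2$ except with probability $n\exp(-\lambda_{\min}(\mathbb EH)/8L)\to0$.

Let $\pi_{s,l}$ be the fraction of gates in layer $l$ that are on for $x_s$. Given a non-zero input to that layer, these gates are independent fair coins. By Hoeffding's inequality and induction on $l$, all the $\pi_{s,l}$ are at least $1/4$, except with probability $nd\,e^{-w/8}\to0$.

Put $y'_s=y_s/\prod_{l=2}^{d-1}\pi_{s,l}$, $\beta=H^{-1}y'$ and $e=w^{-1/2}(1,\dots,1)^\top$. Take the $i$-th row of $\Theta(1)$ to be

$$w^{-1/2}\sum_s\beta_s(\Delta_i)_{ss}\,(x_s,0).$$

Take $\Theta(l)=ee^\top$ for $1<l<d$, and $\Theta(d)=e^\top$. The output at $x_s$ is $(H\beta)_s\prod_{l=2}^{d-1}\pi_{s,l}=y_s$. Moreover $\|\Theta(1)\|_F^2=\beta^\top H\beta\le Cn$, and the other layers have norm 1.

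Rescale the layers to have equal norms. This gives an interpolating network with $J_\lambda\le\lambda d(Cn)^{1/d}$. By the AM–GM inequality, the product of the layer norms of any minimiser is at most $\sqrt{Cn}$, for either penalty.

By (1), every minimiser is bounded by $R=\sqrt{2Cn}$. Since $n\le D^{k-\delta}$ and $\log P=O(\log D)$, condition (5) holds. The direction $u$ is independent of $G$, so Corollary 4.1 finishes the proof. ∎

*Proof of (ii) and (iii).* Consider the networks with $\prod_l\|\Theta(l)\|_F\le M$, where $M=O(\sqrt D)$. For ReLU networks, the worst-case Rademacher complexity $\mathfrak R_n$ of this class is at most $CM\sqrt{d/n}$ [Golowich et al., 2018, Theorem 1].

For any fixed gates, it is at most $CM\sqrt{\log P/n}$. To see this, write the network as a combination of functions $A(x)\langle\theta,\bar x\rangle$, where $|\theta|=1$ and $A$ is the activity of a path through the hidden layers. The absolute values of the coefficients sum to at most $M$, because taking entrywise absolute values preserves Frobenius norms. For each path and independent random signs $\xi_s$, the norm $|\sum_s\xi_sA(x_s)\bar x_s|$ has mean at most $\sqrt{2n}$. By bounded differences, it has sub-Gaussian deviations of order $\sqrt n$. Now take the maximum over paths.

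On both classes the squared loss is $O(D)$. Theorem 1 of Srebro et al. [2010] gives, with probability at least $1-1/n$ and uniformly over the class,

$$\mathrm{err}\le2\,\widehat{\mathrm{err}}+C\left(\mathfrak R_n^2\log^3n+\frac{D\log n}n\right)=2\,\widehat{\mathrm{err}}+o(1),\tag{9}$$

where $\widehat{\mathrm{err}}$ is the training error. Also, a fixed member of the class with bounded error has $\widehat{\mathrm{err}}=\mathrm{err}+o(1)$ in probability, because the variance is $O(D/n)$.

Put $\tau=\varepsilon/23$. Choose a piecewise linear function

$$\tilde g(s)=c_0+\sum_{j\le J}c_j\max(s-s_j,0)$$

whose squared distance from $g$ under the Gaussian measure is at most $\tau/2$. One hidden layer computes $\tilde g(\sqrt D\langle u,x\rangle)$, using rows $(u,-s_j/\sqrt D)$ and $(0,1)$, with output weights $c_j\sqrt D$ and $c_0$. Further layers carry its positive and negative parts. For large $D$, this ReLU network has error at most $\tau$, and its product of norms is at most $B=C\sqrt D$.

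Balance its layers and set $\lambda=\tau/(dB^{2/d})$. With probability tending to one, it has $J_\lambda\le3\tau$. Every minimiser therefore has training error at most $3\tau$, penalty at most $3\tau$, and product of norms at most $3^{d/2}B$. By (9), its error is at most $7\tau$. This proves (ii).

That minimiser is itself a value network for the copied gates. On the fresh sample it has $J_\lambda\le8\tau+3\tau$. Every new minimiser thus has training error at most $11\tau$ and product of norms at most $11^{d/2}B$. Conditionally on $u$ and the gates, (9) bounds its error by $23\tau=\varepsilon$. ∎

**Observations:**

- The three cases of Theorem 5.1 share the architecture, the objective and the sample size. Only the source of the gates differs.
- Gates trained on labels that are independent of $u$ have $I(U;G)=0$. Corollary 4.2 puts them behind the same barrier as random gates.
- Under uniform inputs, some bound on the output is needed. The construction of Section 4.3 computes $D^{k/2}\tilde t^{\,k}$ at depth $k+1$. This function has constant degree-$k$ correlation, but is of order $D^{k/2}$ near $x=u$.
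- We do not settle whether GD with frozen gates finds such large solutions when its steps are stable only on typical inputs. Theorem 5.1 concerns global minimisers, and makes no claim about the time needed to find them.
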